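\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Proximal Linear Algorithm Has the Largest Possible Basin of Attraction for Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence guarantees for robust phase retrieval typically assume that the $\ell_1$ loss is sharp with constant $\lambda_s$ and that a point within a small multiple of $\lambda_s/L$ of the signal is given, where $L$ is the usual weak convexity bound. We determine how accurate this point must be for any efficient algorithm. Below the radius $2\lambda_s/L$, the inexact proximal linear algorithm recovers the signal. At radius $(2+o(1))\lambda_s/L$, it is NP-hard under randomized reductions to reduce the initial error even by one percent. This holds with at most $4n$ measurements that form a nearly tight frame and with a vanishing fraction of outliers. The proof hides a satisfying assignment at the tip of a needle-shaped polytope and does not use the PCP theorem. The same threshold holds for general sharp weakly convex functions.
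\end{abstract}

\section{Introduction}
In phase retrieval, a signal $x_\star\in\R^n$ is observed through its squared inner products with known vectors $a_1,\ldots,a_m$. In robust phase retrieval (RPR), some of the observations are wrong:
\begin{equation}\label{model}
b_i=\begin{cases}(a_i^\top x_\star)^2,& i\in\mathbb I_1,\\ \xi_i,& i\in\mathbb I_2.\end{cases}
\end{equation}
The partition of $\{1,\ldots,m\}$ into $\mathbb I_1$ and $\mathbb I_2$ is unknown, and the outliers $\xi_i\ge0$ are arbitrary. The error of an estimate $x$ is $\Delta(x)=\min\{\|x-x_\star\|_2,\|x+x_\star\|_2\}$. Duchi and Ruan \cite{DR} estimate $x_\star$ by minimizing
\begin{equation}\label{loss}
F(x)=\frac1m\sum_{i=1}^m\left|(a_i^\top x)^2-b_i\right|
\end{equation}
with the proximal linear algorithm. At the iterate $x^k$, this algorithm minimizes the convex model $F_t(\cdot;x^k)$, where
\[
F(z;x)=\frac1m\sum_{i=1}^m\left|(a_i^\top x)^2-b_i+2(a_i^\top x)\,a_i^\top(z-x)\right|,\qquad
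F_t(z;x)=F(z;x)+\frac{\|z-x\|_2^2}{2t}.
\]
Throughout, $A$ is the matrix with rows $a_i^\top$, $L=\frac2m\|A\|_2^2$ and $t=1/L$.

Zheng, Ma and Xue \cite{ZMX} introduced an inexact version (IPL). It accepts $x^{k+1}$ once the model error $\varepsilon_k=F_t(x^{k+1};x^k)-\min_zF_t(z;x^k)$ passes a low or a high accuracy test:
\begin{align*}
\text{(LACC)}\quad&\varepsilon_k\le\rho_l\big(F(x^k)-F_t(x^{k+1};x^k)\big),&&\rho_l>0,\\
\text{(HACC)}\quad&\varepsilon_k\le\frac{\rho_h}{2t}\|x^{k+1}-x^k\|_2^2,&&0<\rho_h<1/4.
\end{align*}
Their recovery theorem has two hypotheses. The first is sharpness: $F(x)-F(x_\star)\ge\lambda_s\Delta(x)$ for all $x$. The second is a good initial point: $F(x^0)-F(x_\star)\le\lambda_s^2/(2L)$ for (LACC), and $\Delta(x^0)\le\frac{1-4\rho_h}{1-3\rho_h}\cdot\frac{\lambda_s}{2L}$ for (HACC). Later work \cite{ZAMX} lowers the running time but is also local.

Sharpness is a global inequality, and it determines $\pm x_\star$ by itself. The second hypothesis might therefore reflect only the weakness of local search. A semidefinite relaxation, or some other efficient method, could conceivably start much farther away. We show that this is impossible in the worst case, and we find the exact point at which the problem becomes hard.

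{\bf Our Contributions.} Define the \emph{critical radius}
\[
R=2\lambda_s/L.
\]
\begin{itemize}
\item[(a)] IPL converges to $\pm x_\star$ if $F(x^0)-F(x_\star)<\lambda_sR$, with either test and any admissible tolerance. With a small enough $\rho_h$, it converges if $\Delta(x^0)<R$. These bounds are at least four times those of \cite{ZMX}.
\item[(b)] Our main result is that no polynomial-time algorithm improves either constant, unless $\mathrm{NP}=\mathrm{RP}$. Once the bounds are relaxed by a factor $1+o(1)$, it is hard to make any constant relative progress from $x^0$.
\item[(c)] The tool behind (b) is an explicit polytope that lies in the convex hull of one long vertex and a tiny ball. We prove that finding this vertex is NP-hard under randomized reductions.
\item[(d)] For general $\mu$-sharp and $\rho$-weakly convex functions, the threshold is $2\mu/\rho$, even when the Lipschitz constant is at most $12\mu$. Beyond it we obtain both NP-hardness and an exponential oracle lower bound.
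\end{itemize}

{\bf Organization.} Section \ref{sec:ipl} treats initial points inside the critical radius and reviews earlier work. Section \ref{sec:hard} states the lower bounds. Section \ref{sec:proof} contains the proofs, and Section \ref{sec:concl} discusses what remains open.

\section{IPL below the Critical Radius}\label{sec:ipl}
\subsection{Convergence under the Sharpness Assumption}
The only condition we impose on the data is the sharpness assumption of \cite{ZMX}.

\begin{assumption}[Sharpness]\label{ass}
We have $x_\star\neq0$, and there is $\lambda_s>0$ with $F(x)-F(x_\star)\ge\lambda_s\Delta(x)$ for every $x\in\R^n$.
\end{assumption}

As in \cite{ZAMX}, the condition number is $\kappa=L\|x_\star\|_2/(2\lambda_s)=\|x_\star\|_2/R$. Taking $x=0$ in Assumption \ref{ass} shows that $\kappa\ge1$.

\begin{theorem}\label{thm:ipl}
Suppose that Assumption \ref{ass} holds, and let $\delta\in(0,1)$.
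\begin{itemize}
\item[(a)] If $F(x^0)-F(x_\star)\le(1-\delta)\lambda_sR$, then IPL satisfies $\Delta(x^k)\le R(1-\omega\delta^2/4)^k$. Here $\omega=1/(1+\rho_l)$ under (LACC), and $\omega=(1-2\sqrt{\rho_h})/(1-\sqrt{\rho_h})^2$ under (HACC).
\item[(b)] If $\Delta(x^0)\le(1-\delta)R$, then IPL with (HACC) and $\rho_h\le(\delta/18)^2$ satisfies $\Delta(x^k)\le R(1-\delta/6)^k$.
\item[(c)] Use (LACC) with a fixed $\rho_l$ in (a), or take $\rho_h=(\delta/18)^2$ in (b). Solve the subproblems by the dual FISTA of \cite{ZMX}, which replaces $\varepsilon_k$ by the duality gap in the tests. Then the total number of FISTA steps needed to reach $\Delta(x^k)\le\epsilon R$ is polynomial in $m$, $\kappa$, $1/\delta$ and $1/\epsilon$.
\end{itemize}
\end{theorem}

After finitely many steps the iterates meet the initialization hypothesis of \cite{ZMX}, and the faster local rates proved there take over.

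\subsection{Related Work}
The number $2\mu/\rho$ is familiar on the algorithmic side. Davis et al.\ \cite{DDMP} showed that a $\mu$-sharp, $\rho$-weakly convex function has no extraneous stationary point at distance less than $2\mu/\rho$ from its minimizers. Li et al.\ \cite{LZSV} proved linear convergence of a suitably tuned subgradient method in this region. Local rates for the exact proximal linear algorithm appear in \cite{DR,CCDDDD}. Theorem \ref{thm:ipl} adapts these standard arguments to the inexact tests. It is included to show that our lower bound is attained.

Fickus et al.\ \cite{FMNW} proved NP-completeness for a consistency problem in phase retrieval, without a promise on sharpness or on an initial point. Wang, D\'iaz and Jiang \cite{WDJ} showed that the benign population landscape of \eqref{loss} need not carry over to finite samples. That is an obstacle to local search only. We know of no published lower bound on the initialization accuracy that general algorithms need under Assumption \ref{ass}.

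Our reduction passes through maximizing the Euclidean norm over a polytope. Brieden \cite{Br} proved that this problem is NP-hard to approximate within any constant. Bhattiprolu \cite{Bh} recently obtained almost polynomial inapproximability for the largest $\ell_2/\ell_1$ ratio in a subspace, under randomized quasipolynomial reductions. A gap in the optimal value is not enough for our purpose, because sharpness also constrains the polytope arbitrarily close to the optimal vertex.

The construction borrows several ideas. We use low-degree extensions \cite{BFLS}, the local marginal constraints of linear programming decoding \cite{FWK}, and a lifting step in the spirit of Lov\'asz and Schrijver \cite{LS}. Our separation condition is akin to smoothness in label cover \cite{Kh}. Codes and exact linear constraints were used to obtain gaps without the PCP theorem in \cite{BGR}. The oracle lower bound is the hidden-spike argument known from the approximation of radii of convex bodies \cite{BGKKLS}.

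\section{Hardness above the Critical Radius}\label{sec:hard}
\subsection{Robust Phase Retrieval}

\begin{theorem}\label{thm:hard}
Fix an integer $K\ge1$ and write $\epsilon=(\log n)^{-K}$. Consider the inputs $(A,b,x^0)$ that come from the model \eqref{model} and have the following properties.
\begin{itemize}
\item[(i)] Assumption \ref{ass} holds, $F(x^0)-F(x_\star)\le(1+\epsilon)\lambda_sR$, and $\Delta(x^0)\le(1+\epsilon)R$.
\item[(ii)] We have $m\le4n$ and $|\mathbb I_2|\le\epsilon m$, and all singular values of $A$ lie in $[1-\epsilon,1+\epsilon]$.
\item[(iii)] The entries of the input are ratios of polynomially bounded integers, and $\kappa\le n^{10}$.
\end{itemize}
Suppose that a randomized polynomial-time algorithm returns, on every such input and with probability at least $1/2$, a point $\hat x$ with
\[
\Delta(\hat x)\le(1-\epsilon)\Delta(x^0).
\]
Then $\mathrm{NP}=\mathrm{RP}$.
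\end{theorem}

If $1+\epsilon$ is replaced by $1-\epsilon$ in either bound in (i), Theorem \ref{thm:ipl} gives any inverse polynomial accuracy in polynomially many FISTA steps. The transition therefore takes place within a relative window of width $(\log n)^{-K}$ around $R$, for every $K$.

\subsection{A Polytope with a Hidden Needle}
Let $\B$ be the Euclidean unit ball. Suppose that a closed convex set $P$ and a vector $v\ne0$ satisfy
\begin{equation}\label{needle}
v\in P\subseteq\conv\big(\{v\}\cup\gamma\|v\|_2\B\big)
\end{equation}
for some $\gamma\in(0,1)$. Every $u\in P$ is then $(1-\alpha)v+\alpha y$ with $\alpha\in[0,1]$ and $\|y\|_2\le\gamma\|v\|_2$. Hence $\|u\|_2\le(1-\alpha(1-\gamma))\|v\|_2$ and $\|u-v\|_2\le\alpha(1+\gamma)\|v\|_2$, which gives
\begin{equation}\label{needlesharp}
\|v\|_2^2-\|u\|_2^2\ \ge\ \|v\|_2\big(\|v\|_2-\|u\|_2\big)\ \ge\ \frac{1-\gamma}{1+\gamma}\,\|v\|_2\,\|u-v\|_2 .
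\end{equation}
So $-\|u\|_2^2$ is sharp on $P$ with constant nearly $\|v\|_2$, and it is $2$-weakly convex. The origin lies barely outside the critical radius. The next theorem encodes a satisfiability problem in such a set, in a way that tolerates small violations of the constraints. We write $u_+$ and $u_-$ for the positive and negative parts of $u$.

\begin{theorem}\label{thm:poly}
Fix an integer $K\ge1$. There is a deterministic polynomial-time map from 3-CNF formulas in $N$ variables, with $N$ large enough, to integers $s\ge1$ and $\nu\ge N$ and a $\{0,\pm1\}$-matrix $Q$ with $\nu$ columns and at most $\nu/4$ rows, such that the following holds. Put $\gamma=(\log\nu)^{-K}$ and
\[
V(u)=\|u_-\|_1+(\one^\top u-s)_++\|Qu\|_1,\qquad P=\{u\in\R^\nu:V(u)=0\}.
\]
Then $s\le\gamma\nu$, and:
\begin{itemize}
\item[(a)] Each satisfying assignment gives a vector $u_\star\in P\cap\{0,1\}^\nu$ with $s$ ones, from which the assignment can be read in polynomial time.
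\item[(b)] Suppose that there is exactly one satisfying assignment. If $V(y)\le1/\nu$ and $y$ vanishes at some coordinate where $u_\star$ equals $1$, then $\|y\|_2\le\gamma\sqrt s$.
\item[(c)] If the formula is unsatisfiable, then $\|y\|_2\le\gamma\sqrt s$ whenever $V(y)\le1/\nu$.
\end{itemize}
\end{theorem}

Part (b) says that setting a single coordinate of the solution to zero forces the whole vector to be short. Lemma \ref{lem:decomp} deduces \eqref{needle} from it, with $v=u_\star$.

\begin{remark}
By (a) and (c), it is NP-hard under deterministic reductions to approximate the largest Euclidean norm in a polytope given by linear inequalities, within any fixed power of the logarithm of the dimension.
\end{remark}

\subsection{General Sharp Weakly Convex Functions}
Call a pair $(f,x^0)$ \emph{$\epsilon$-critical} if there are $\mu,\rho>0$ and $v\in\R^n$ such that:
\begin{itemize}
\item $f+\frac\rho2\|\cdot\|_2^2$ is convex, and $f$ is $12\mu$-Lipschitz on $\R^n$;
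\item $f(x)-f(v)\ge\mu\|x-v\|_2$ for all $x$;
\item $\|x^0-v\|_2\le(1+\epsilon)\,2\mu/\rho$.
\end{itemize}
An algorithm \emph{makes progress} if it returns $\hat x$ with $\|\hat x-v\|_2\le(1-\epsilon)\|x^0-v\|_2$ with probability at least $1/2$. An oracle is \emph{local} if it gives the same answer at $x$ for any two functions that agree near $x$.

\begin{theorem}\label{thm:gen}
Fix $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] A randomized algorithm that makes progress on all $\epsilon$-critical pairs needs at least $\frac12e^{\epsilon^2n/18}-1$ queries to a local oracle in the worst case.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm makes progress on all $\epsilon$-critical pairs of the form $f(x)=(s-\|x\|_2^2)_++\beta\dist(x,P)$ and $x^0=0$. Here the integers $s,\beta$ and the linear inequalities defining the polytope $P$ are given.
\end{itemize}
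\end{theorem}

\section{Proofs}\label{sec:proof}
\subsection{Proof of Theorem \ref{thm:ipl}}
Expanding the squares in \eqref{loss} gives the standard bound
\begin{equation}\label{modelerr}
|F(z)-F(z;x)|\le\frac1m\|A(z-x)\|_2^2\le\frac L2\|z-x\|_2^2 .
\end{equation}
In particular, $F\le F_t(\cdot;x)$. Fix $k$ and write $x=x^k$, $x^+=x^{k+1}$ and $\Delta=\Delta(x)$. Let $\bar x\in\{\pm x_\star\}$ be nearest to $x$. Let $S$ minimize the $L$-strongly convex function $F_t(\cdot;x)$, and put $D=F(x)-F_t(S;x)$. Strong convexity gives $D\ge\frac L2\|S-x\|_2^2$ and $\varepsilon_k\ge\frac L2\|x^+-S\|_2^2$. Under (HACC), it follows that
\begin{equation}\label{hacc}
\|x^+-S\|_2\le\sqrt{\rho_h}\,\|x^+-x\|_2,\qquad \|x^+-x\|_2\le\frac{\|S-x\|_2}{1-\sqrt{\rho_h}} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:ipl}]
(a). Let $g=F(x)-F(x_\star)$, and assume inductively that $g\le(1-\delta)\lambda_sR$. Sharpness gives $\frac L2\Delta^2\le g^2/(\lambda_sR)\le(1-\delta)g$. Evaluate $F_t(\cdot;x)$ at $x+\beta(\bar x-x)$ with $\beta=\delta/2$. By the convexity of $F(\cdot;x)$ and \eqref{modelerr},
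\begin{equation}\label{Dlow}
D\ge\beta g-(\beta+\beta^2)\frac L2\Delta^2\ge(\beta\delta-\beta^2)g=\frac{\delta^2}4g .
\end{equation}
Test (LACC) reads $\varepsilon_k\le\rho_l(D-\varepsilon_k)$. Test (HACC) and \eqref{hacc} give $\varepsilon_k\le\rho_hD/(1-\sqrt{\rho_h})^2$. In both cases $D-\varepsilon_k\ge\omega D$, so
\[
F(x^+)\le F_t(x^+;x)=F(x)-D+\varepsilon_k\le F(x)-\omega\delta^2g/4 .
\]
This closes the induction, and sharpness converts the decay of $g$ into the stated bound.

(b). Assume inductively that $r=\Delta/R\le1-\delta$. Strong convexity and \eqref{modelerr} give
\[
F(S)+\frac L2\|S-\bar x\|_2^2\le F_t(\bar x;x)\le F(x_\star)+L\Delta^2 .
\]
Hence $\|S-\bar x\|_2\le\sqrt2\Delta$, and by sharpness $r_S=\Delta(S)/R$ satisfies $r_S+r_S^2\le2r^2$. For $\phi=1-\delta/3$ we have
\[
\phi r+\phi^2r^2\ge\Big(\frac{\phi}{1-\delta}+\phi^2\Big)r^2\ge2r^2 .
\]
Therefore $\Delta(S)\le(1-\delta/3)\Delta$. By \eqref{hacc}, $\|x^+-S\|_2\le3\sqrt{\rho_h}\Delta\le\delta\Delta/6$. Thus $\Delta(x^+)\le(1-\delta/6)\Delta$.

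(c). By \cite[Lemma 10]{ZMX}, there is a universal constant $C$ such that the duality gap after $j\ge C$ FISTA steps is at most $Ctm\|B_k\|_2^2/j$, where $B_k=\frac2m\mathrm{diag}(Ax)A$. Since $\|B_k\|_2\le L\|x\|_2\le2L\kappa R$, the gap is $O(mL\kappa^2R^2/j)$. Suppose that $\Delta>\epsilon R$.

The low accuracy test is passed once the gap is at most $\rho_lD/(1+\rho_l)$, and \eqref{Dlow} gives $D\ge\delta^2\epsilon LR^2/8$. The high accuracy test is passed once the gap is at most $\rho_hL\|S-x\|_2^2/8$, because the candidate then satisfies $\|x^+-x\|_2\ge\|S-x\|_2/2$. In the setting of (b), $\|S-x\|_2\ge\Delta-\Delta(S)\ge\delta\epsilon R/3$. So each outer step takes polynomially many FISTA steps, and (a) and (b) bound the number of outer steps.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
This subsection uses Theorem \ref{thm:poly}, which is proved in the next one. Apply it with exponent $K+1$ to a formula with exactly one satisfying assignment. Put $n=\nu+1$, so that $\gamma=o(\epsilon)$, and set
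\[
\mu=\frac{1-\gamma}{1+\gamma}\sqrt s,\qquad M=5\nu^3,\qquad\Lambda=\nu^7,\qquad T=\nu^9 .
\]
We take $N$ to be large throughout.

\begin{lemma}\label{lem:decomp}
The polytope $P$ satisfies \eqref{needle} with $v=u_\star$. Moreover,
\begin{equation}\label{pen}
(s-\|u\|_2^2)_++MV(u)\ge\mu\|u-u_\star\|_2\qquad\text{for all }u\in\R^\nu .
\end{equation}
\end{lemma}
\begin{proof}
Let $\alpha$ be the maximum of $1-u_j$ over the support of $u_\star$. Write $V=V(u)$ and $z=u-u_\star$.

Suppose first that $\alpha\le\nu V$. Then $\|z_-\|_1\le s\nu V+V$ and $\one^\top z\le V$, so
\[
\|z\|_1=\one^\top z+2\|z_-\|_1\le5\nu^2V .
\]
This gives \eqref{pen}, because $\mu\le\nu$. If $u\in P$, it also gives $u=u_\star$.

Suppose now that $\alpha>\nu V$, and put $y=u_\star+z/\alpha$. On the support of $u_\star$, the vector $y$ is nonnegative and has a zero entry. Off this support it equals $u/\alpha$. Also $Qy=Qu/\alpha$ and $\one^\top y-s=(\one^\top u-s)/\alpha$. Hence $V(y)\le V/\alpha\le1/\nu$, and Theorem \ref{thm:poly}(b) gives $\|y\|_2\le\gamma\sqrt s$. We have $u=(1-\alpha)u_\star+\alpha y$ and $0<\alpha\le1+V$. For $u\in P$ this proves \eqref{needle}. In general, $|1-\alpha|\le1-\alpha+2V$, so
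\[
(s-\|u\|_2^2)_+\ge\sqrt s\,(\sqrt s-\|u\|_2)\ge\alpha(1-\gamma)s-2sV .
\]
Since $\|z\|_2\le\alpha(1+\gamma)\sqrt s$ and $M\ge2s$, inequality \eqref{pen} follows.
\end{proof}

We now define the RPR instance. Write the points of $\R^n$ as $x=(u,T\tau)$ with $u\in\R^\nu$ and $\tau\in\R$. Let
\[
x_\star=(u_\star,T),\qquad x^0=(0,T).
\]
Let $\psi_i(u,\tau)$ run through the linear forms $Mu_1,\ldots,Mu_\nu$, the form $(M+1)(\one^\top u-s\tau)$, and the coordinates of $MQu$. The measurements are as follows.
\[
\begin{array}{l|c|c}
&a^\top x&b\\\hline
\text{one row for each }j\le\nu&u_j-\tau/2&1/4\\
\text{one further row}&T\tau&T^2\\
\text{two rows for each }\psi_i&\Lambda\tau\pm\psi_i(u,\tau)/(4\Lambda)&\Lambda^2
\end{array}
\]
The input $(A,b,x^0)$ is computed from the formula without knowledge of $u_\star$. The first group of rows supplies the concave quadratic in \eqref{pen}, and the last group supplies the penalty.

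\begin{lemma}\label{lem:inst}
This instance satisfies Assumption \ref{ass} with $\lambda_s=\mu/m$, and $F(x^0)-F(x_\star)=s/m$.
\end{lemma}
\begin{proof}
Define
\begin{align*}
G(u)&=\sum_j|u_j^2-u_j|+\sum_i|\psi_i(u,1)|-Ms\\
&=\sum_j|u_j^2-u_j|+|\one^\top u-s|+M\big(2\|u_-\|_1+2(\one^\top u-s)_++\|Qu\|_1\big).
\end{align*}
The first two terms of the last line add up to at least $(s-\|u\|_2^2)_+$. So Lemma \ref{lem:decomp} gives
\begin{equation}\label{G}
G(u)\ge\mu\|u-u_\star\|_2,\qquad\text{and clearly}\qquad G(u)\ge\sum_j|u_j^2-u_j| .
\end{equation}
The two rows attached to a form $\psi$ contribute
\[
\max\Big\{|\tau\psi|,\ 2\Big|\Lambda^2(\tau^2-1)+\frac{\psi^2}{16\Lambda^2}\Big|\Big\}
\]
to $mF$. This is at least $|\tau\psi|$, with equality if $\tau=1$ and $|\psi|\le8\Lambda^2$. It follows that $mF(x_\star)=Ms$ and $mF(x^0)=(M+1)s$.

Since $F$ and $\Delta$ are even and continuous, it suffices to prove sharpness for $\tau>0$. Put $u'=u/\tau$. Then $\tau\psi_i(u,\tau)=\tau^2\psi_i(u',1)$ and
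\[
(u_j-\tau/2)^2-\tfrac14=\tau^2(u_j'^2-u_j')+\tfrac14(\tau^2-1).
\]
Therefore
\begin{equation}\label{lowF}
m\big(F(x)-F(x_\star)\big)\ge\tau^2G(u')+\Big(T^2-\frac\nu4-Ms\Big)|\tau^2-1|\ge\tau^2G(u')+\frac{T^2}2|\tau-1| .
\end{equation}
Let $e=\|u-\tau u_\star\|_2$. We claim that
\begin{equation}\label{claim}
\tau^2G(u')\ge\mu e-\mu T|\tau-1| .
\end{equation}
The first bound in \eqref{G} gives $\tau^2G(u')\ge\mu\tau e$. This proves \eqref{claim} if $\tau\ge1$ or $e\le T$. In the remaining case $\|u\|_2\ge T-\sqrt\nu\ge5\sqrt\nu$, and the second bound in \eqref{G} gives
\[
\tau^2G(u')\ge\sum_j|u_j^2-\tau u_j|\ge\|u\|_2^2-\sqrt\nu\|u\|_2\ge4\sqrt\nu\|u\|_2\ge\mu e .
\]
So \eqref{claim} holds in all cases. Finally, $e\ge\|u-u_\star\|_2-\sqrt s\,|\tau-1|$ and $T^2/2\ge\mu(2T+\sqrt s)$. Inserting these bounds and \eqref{claim} into \eqref{lowF} yields
\[
m\big(F(x)-F(x_\star)\big)\ge\mu\big(\|u-u_\star\|_2+T|\tau-1|\big)\ge\mu\Delta(x).\qedhere
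\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We first check properties (i)--(iii). The number of rows satisfies $3\nu\le m\le3\nu+3+\nu/2\le4n$. Every measurement is exact at $x_\star$, except for the two rows attached to $Mu_j$ when $(u_\star)_j=1$. Hence $|\mathbb I_2|=2s\le\gamma m$.

Subtract from $A$ the $m\times n$ matrix whose first $n$ rows form the identity and whose other rows vanish. The difference has entries $O(\nu^{-2})$ in its last column and $O(\nu^{-4})$ elsewhere. Its Frobenius norm is thus $O(\nu^{-3/2})$, which is at most $\gamma$. This proves (ii).

By Lemma \ref{lem:inst}, $R=\mu/\|A\|_2^2$ and
\[
\frac{F(x^0)-F(x_\star)}{\lambda_sR}=\frac{s\|A\|_2^2}{\mu^2}\le\frac{(1+\gamma)^4}{(1-\gamma)^2}\le1+\epsilon .
\]
Sharpness then gives $\sqrt s=\Delta(x^0)\le(1+\epsilon)R$, so (i) holds. Property (iii) follows from the table of measurements and $\|x_\star\|_2\le T+\sqrt s$.

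Now suppose that $\Delta(\hat x)\le(1-\epsilon)\sqrt s$. Let $\hat u$ consist of the first $\nu$ coordinates of $\hat x$ or of $-\hat x$. For one of the two signs, $\|\hat u-u_\star\|_2\le(1-\epsilon)\|u_\star\|_2$. Then $\hat u\neq0$, and the cosine of its angle with $u_\star$ is at least $\sqrt{1-(1-\epsilon)^2}\ge\sqrt\epsilon>\gamma$. By \eqref{needle}, $u_\star$ is the unique maximizer of $\langle\hat u,\cdot\rangle$ on $P$. Solving one linear program for each sign therefore recovers the satisfying assignment.

Valiant and Vazirani \cite{VV} proved that $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds satisfying assignments of uniquely satisfiable formulas. The standard conversion to 3-CNF preserves the number of solutions, so the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}
A \emph{grid system} $\cC$ consists of a grid $\Omega=\F_q^d$, a finite alphabet $\Sigma$, and a set $C_\ell$ of \emph{words} $f:\ell\to\Sigma$ for each axis-parallel line $\ell\subseteq\Omega$. All lines below are axis-parallel, and $\E_\ell$ and $\E_p$ denote uniform averages over lines and points. The system is \emph{$\theta$-separated}, where $0<\theta\le1$, if two distinct words of any $C_\ell$ agree on at most $\theta q$ points. A \emph{solution} is a map $c:\Omega\to\Sigma$ with $c|_\ell\in C_\ell$ for every $\ell$.

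A \emph{vector} $y$ for $\cC$ has one real coordinate $y_\ell(f)$ for each line $\ell$ and each $f\in C_\ell$. Its marginal at $p\in\ell$ is
\[
y_{\ell,p}(\sigma)=\sum_{f\in C_\ell:\,f(p)=\sigma}y_\ell(f),\qquad\sigma\in\Sigma .
\]
We call $y$ \emph{$\zeta$-consistent} if $y\ge0$, if $w(y):=\max_\ell\|y_\ell\|_1\le1$, and if $\|y_{\ell,p}-y_{\ell',p}\|_1\le\zeta$ whenever $p\in\ell\cap\ell'$.

The first lemma shows that any single line controls the average over all lines.

\begin{lemma}[Propagation]\label{lem:prop}
Let $y,z$ be $\zeta$-consistent vectors for a $\theta$-separated system. Every line $\ell_0$ satisfies
\begin{align}
\E_\ell\langle y_\ell,z_\ell\rangle&\le\langle y_{\ell_0},z_{\ell_0}\rangle+d\theta\,w(y)w(z)+2d\zeta,\label{prop1}\\
\|y_{\ell_0}\|_1&\ge w(y)-d\zeta .\label{prop2}
\end{align}
\end{lemma}
\begin{proof}
Separation gives, for each line $\ell$,
\begin{equation}\label{collide}
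\E_{p\in\ell}\langle y_{\ell,p},z_{\ell,p}\rangle=\sum_{f,f'}y_\ell(f)z_\ell(f')\Pr_{p\in\ell}[f(p)=f'(p)]\le\langle y_\ell,z_\ell\rangle+\theta\,w(y)w(z).
\end{equation}
If $p\in\ell\cap\ell'$, then nonnegativity and consistency give
\begin{equation}\label{lift}
\langle y_{\ell'},z_{\ell'}\rangle\le\langle y_{\ell',p},z_{\ell',p}\rangle\le\langle y_{\ell,p},z_{\ell,p}\rangle+2\zeta .
\end{equation}
Order the directions as $i_1,\ldots,i_d$, starting with that of $\ell_0$, and let $i_{d+1}$ be a uniformly random direction. For $j=1,\ldots,d$, choose $p_j$ uniformly on $\ell_{j-1}$, and let $\ell_j$ be the line through $p_j$ in direction $i_{j+1}$. Then $p_d$ is uniform on $\Omega$, so $\ell_d$ is a uniform line. Applying \eqref{collide} and \eqref{lift} at each step proves \eqref{prop1}.

The walk can reach every line, and each step changes $\|y_\ell\|_1$ by at most $\zeta$. This proves \eqref{prop2}.
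\end{proof}

\begin{lemma}[Dichotomy]\label{lem:dich}
Let $y$ be a $\zeta$-consistent vector for a $\theta$-separated system. Then either
\[
\E_\ell\|y_\ell\|_2^2\le\big(\tfrac12+d\theta\big)w(y)^2+3d\zeta,
\]
or there is a solution $c$ with $y_\ell(c|_\ell)=\|y_\ell\|_\infty>0$ for every $\ell$.
\end{lemma}
\begin{proof}
If some line $\ell_0$ has $\|y_{\ell_0}\|_\infty\le\frac12\|y_{\ell_0}\|_1+\zeta$, then $\|y_{\ell_0}\|_2^2\le\frac12w(y)^2+\zeta$. The first alternative follows from \eqref{prop1}.

Otherwise each line $\ell$ has a word $f_\ell$ whose weight exceeds the total weight of the other words by more than $2\zeta$. Suppose that $p\in\ell\cap\ell'$ and that $\sigma=f_\ell(p)$ differs from $\sigma'=f_{\ell'}(p)$. Then
\[
y_{\ell,p}(\sigma)-y_{\ell,p}(\sigma')>2\zeta,\qquad y_{\ell',p}(\sigma')-y_{\ell',p}(\sigma)>2\zeta .
\]
Adding these inequalities contradicts consistency. So the words $f_\ell$ agree at all crossings and form a solution.
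\end{proof}

Lemma \ref{lem:dich} gains only a factor $1/2$. We amplify this gain by conditioning on the symbol at one point. The \emph{square} $\cC^2$ has grid $\Omega\times\Omega$ and alphabet $\Sigma^2$. On a horizontal line $\ell\times\{p\}$, its words are the maps $(p',p)\mapsto(f(p'),\sigma)$ with $f\in C_\ell$ and $\sigma\in\Sigma$, subject to
\begin{equation}\label{diag}
f(p)=\sigma\qquad\text{if }p\in\ell .
\end{equation}
We denote such a word by $(f,\sigma)$. The words on vertical lines $\{p\}\times\ell$ are defined by exchanging the two factors of the grid and of the alphabet.

If $\cC$ is $\theta$-separated, so is $\cC^2$. A solution $c$ of $\cC$ gives the solution $(p',p)\mapsto(c(p'),c(p))$ of $\cC^2$. Let $u^c$ be the $0/1$ vector that marks the word of this solution on each line. It is $0$-consistent.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\cC$ be $\theta$-separated with at most one solution, and put $\zeta=\theta/(d|\Sigma|^2)$. Let $y$ be a $\zeta$-consistent vector for $\cC^2$. If $\cC$ has a solution $c$, assume that $y$ vanishes at some coordinate where $u^c$ equals $1$. Then the average of $\|y_\ell\|_2^2$ over the lines of $\cC^2$ is at most $43d\theta$.
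\end{lemma}
\begin{proof}
In this proof, $p,p'$ and $\ell,\ell'$ denote points and lines of $\Omega$. Define vectors for $\cC$ by
\[
y^{p,\sigma}_\ell(f)=y_{\ell\times\{p\}}(f,\sigma),\qquad y^p=\sum_\sigma y^{p,\sigma},
\]
where a pair that violates \eqref{diag} has weight zero. These vectors are $\zeta$-consistent. Put
\[
w_{p,\sigma}=w(y^{p,\sigma}),\qquad\Phi=\E_p\sum_\sigma w_{p,\sigma}^2,\qquad X=\E_p\E_\ell\|y^p_\ell\|_2^2 .
\]
Define $\tilde w_{p,\sigma}$, $\tilde\Phi$ and $\tilde X$ in the same way from the vertical lines. By nonnegativity, the average in the statement is at most $(X+\tilde X)/2$. By \eqref{prop2},
\begin{equation}\label{mass}
\sum_\sigma w_{p,\sigma}\le1+|\Sigma|d\zeta\le2 .
\end{equation}

\emph{Step 1: the solution has little weight.} Let $\pi(p)=\E_\ell\,y^{p,c(p)}_\ell(c|_\ell)$ if the solution $c$ exists, and let $\pi(p)=0$ otherwise. In the first case, apply \eqref{prop1} in $\cC^2$, which has dimension $2d$, to $y$ and $u^c$. Start from a line on which their inner product is zero. The average inner product is then at most $2d\theta+4d\zeta\le6d\theta$. Half of the lines are horizontal, so in both cases
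\begin{equation}\label{pi}
\E_p\,\pi(p)\le12d\theta .
\end{equation}

\emph{Step 2: a bound on $X$ in terms of $\Phi$.} Fix $p$. If $\sigma\ne\sigma'$, then \eqref{diag} shows that $y^{p,\sigma}$ and $y^{p,\sigma'}$ have disjoint supports on every line through $p$. Hence \eqref{prop1} gives
\[
\E_\ell\langle y^{p,\sigma}_\ell,y^{p,\sigma'}_\ell\rangle\le d\theta\,w_{p,\sigma}w_{p,\sigma'}+2d\zeta .
\]
For the diagonal terms, apply Lemma \ref{lem:dich} to $y^{p,\sigma}$. If the second alternative holds, its solution is $c$ by uniqueness, and \eqref{diag} forces $\sigma=c(p)$. In that case
\[
\E_\ell\|y^{p,\sigma}_\ell\|_2^2\le\E_\ell\|y^{p,\sigma}_\ell\|_\infty=\pi(p).
\]
Summing over all pairs $\sigma,\sigma'$ gives
\[
\E_\ell\|y^p_\ell\|_2^2\le\frac12\sum_\sigma w_{p,\sigma}^2+d\theta\Big(\sum_\sigma w_{p,\sigma}\Big)^2+3d\zeta|\Sigma|^2+\pi(p).
\]
Average over $p$ and use \eqref{mass} and \eqref{pi}. Together with the same argument for vertical lines, this yields
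\begin{equation}\label{XPhi}
X\le\tfrac12\Phi+19d\theta,\qquad\tilde X\le\tfrac12\tilde\Phi+19d\theta .
\end{equation}

\emph{Step 3: a bound on $\tilde\Phi$ in terms of $X$.} Let $p'\in\ell$ and $p\in\ell'$. The lines $\ell\times\{p\}$ and $\{p'\}\times\ell'$ cross at $(p',p)$. At this point, consider the total weight of the symbols whose first component is $\sigma$. The horizontal line assigns them weight $y^p_{\ell,p'}(\sigma)$. By \eqref{prop2}, the vertical line assigns them weight at least $\tilde w_{p',\sigma}-d\zeta$. Consistency therefore gives
\[
\tilde w_{p',\sigma}\le y^p_{\ell,p'}(\sigma)+(d+1)\zeta .
\]
Since $\tilde w_{p',\sigma}\le1$, it follows that
\[
\sum_\sigma\tilde w_{p',\sigma}^2\le\|y^p_{\ell,p'}\|_2^2+2(d+1)\zeta|\Sigma|\le\|y^p_{\ell,p'}\|_2^2+4\theta .
\]
Average over $p$, $\ell$ and $p'\in\ell$, and use \eqref{collide}. This gives $\tilde\Phi\le X+5\theta$, and symmetrically $\Phi\le\tilde X+5\theta$.

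Combining these two bounds with \eqref{XPhi} gives $X+\tilde X\le\frac12(X+\tilde X)+43d\theta$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
\emph{Encoding.} Let $h=\lceil\sqrt{\log N}\rceil$, $r=\lceil\log N/\log h\rceil$ and $d=3r$. Choose a prime $q$ between $(\log N)^{2K+2}$ and twice this number, and put $\theta=h/q$. Let $H=\{0,\ldots,h-1\}\subseteq\F_q$, and identify the $N$ variables with distinct points of $H^r$. By repeating literals, we may assume that each clause has exactly three.

Take $\Omega=(\F_q^r)^3$ and $\Sigma=\F_q^3$. Impose the following rules on the symbols at individual points.
\begin{itemize}
\item At a point $(p,p,p)$, the three components are equal. If $p$ is a variable, they lie in $\{0,1\}$. If $p\in H^r$ is not a variable, they are $0$.
\item If $p_1,p_2,p_3$ are the variables of a clause, the symbol at $(p_1,p_2,p_3)$ is a Boolean triple that satisfies the clause.
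\end{itemize}
Suppose that the line $\ell$ varies a coordinate in the $i$-th factor of $\Omega$. Let $C_\ell$ consist of the words whose $i$-th component is a polynomial of degree less than $h$ along $\ell$, whose other two components are constant, and which obey the rules at every point of $\ell$. This system $\cC$ is $\theta$-separated.

In any solution, the $i$-th component depends only on $p_i$. By the first rule, the solution has the form $(g(p_1),g(p_2),g(p_3))$ for a single function $g$. This function has degree less than $h$ on every line. By interpolation, such functions correspond bijectively to their restrictions to $H^r$. The rules therefore put the solutions of $\cC$ in bijection with the satisfying assignments.

\emph{Size.} Let $s=2dq^{2d-1}$ be the number of lines of $\cC^2$, and let $\nu$ be the total number of words on these lines. The rows of $Q$ are the forms $y_{\ell,p}(\sigma)-y_{\ell',p}(\sigma)$ of $\cC^2$. There is one row for each point $p$, each unordered pair of distinct lines through $p$, and each $\sigma\in\Sigma^2$. So $Q$ has at most $sdq^7$ rows, and each column has at most $2dq$ nonzero entries.

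A line of $\cC^2$ carries at most $q^{h+5}$ words, with equality unless it is affected by a rule or by \eqref{diag}. The fraction of affected lines is at most $q\big(q^{-2r}+(h/q)^{3r}+q^{-3r}\big)$, which is at most $1/2$ for large $N$. Hence
\[
\tfrac12sq^{h+5}\le\nu\le sq^{h+5}.
\]
Since $N\le q^r=N^{O(K)}$ and $q^h=N^{o(1)}$, we have $N\le\nu\le N^{O(K)}$, and the construction takes polynomial time. For large $N$, the lower bound on $\nu$ also gives $s\le\gamma\nu$ and $sdq^7\le\nu/4$.

\emph{Proof of (a).} Take $u_\star=u^c$, where $c$ is the solution that corresponds to the assignment.

\emph{Proof of (b) and (c).} Let $V(y)\le1/\nu$. Then
\[
\|Qy_+\|_1\le\|Qy\|_1+2dq\|y_-\|_1\le2dq/\nu .
\]
Any two lines of $\cC^2$ are joined by at most $2d$ steps between crossing lines, so their masses under $y_+$ differ by at most $4d^2q/\nu$. The average mass is $\one^\top y_+/s\le1+1/\nu$. The numbers $d$, $q$ and $1/\zeta=dq^6/\theta$ are polylogarithmic in $N$, whereas $\nu\ge N$. Hence $y_+/2$ is $\zeta$-consistent for large $N$. It vanishes wherever $y$ does, so Lemma \ref{lem:amp} applies and gives
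\[
\|y\|_2\le2\sqrt{43d\theta s}+1/\nu\le15\sqrt{d\theta}\,\sqrt s .
\]
Finally, $d\theta=O((\log N)^{-2K-1/2})$ and $\log\nu=O(\log N)$. So $15\sqrt{d\theta}\le\gamma$ for large $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}
\begin{lemma}\label{lem:gen}
Let $P$ and $v$ satisfy \eqref{needle} with $\gamma\le\epsilon/3$, and let $3\|v\|_2\le\beta\le4\|v\|_2$. Put $f(x)=(\|v\|_2^2-\|x\|_2^2)_++\beta\dist(x,P)$. Then $(f,0)$ is $\epsilon$-critical.
\end{lemma}
\begin{proof}
Take $\rho=2$ and $\mu=\frac{1-\gamma}{1+\gamma}\|v\|_2$, so that $\|v\|_2\le(1+\epsilon)\mu\le2\mu$. The function
\[
f(x)+\|x\|_2^2=\max\{\|v\|_2^2,\|x\|_2^2\}+\beta\dist(x,P)
\]
is convex. The first term of $f$ is $2\|v\|_2$-Lipschitz, so $f$ is $12\mu$-Lipschitz. We have $f(v)=0$. If $u$ is the projection of $x$ onto $P$, then \eqref{needlesharp} gives
\[
f(x)\ge f(u)+(\beta-2\|v\|_2)\|x-u\|_2\ge\mu\|u-v\|_2+\mu\|x-u\|_2\ge\mu\|x-v\|_2 .\qedhere
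\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
(a). Let $\gamma=\epsilon/3$, and let $v$ be uniform on the unit sphere. Let $f_v$ be the function of Lemma \ref{lem:gen} for $P=\conv(\{v\}\cup\gamma\B)$ and $\beta=3$. If $\langle x,v\rangle<\gamma\|x\|_2$, then $P$ lies in the half-space $\{z:\langle z,x\rangle\le\gamma\|x\|_2\}$, so $\dist(x,P)=(\|x\|_2-\gamma)_+$. On this open set, and also near $0$, the function $f_v$ equals
\[
f_0(x)=(1-\|x\|_2^2)_++3(\|x\|_2-\gamma)_+ .
\]
Fix the randomness of an algorithm that makes $J$ queries. Run it on $f_0$, and let $z_1,\ldots,z_{J+1}$ be its queries and its output. For $z\ne0$, the standard spherical cap bound is $\Pr[\langle z,v\rangle\ge\gamma\|z\|_2]\le e^{-\gamma^2n/2}$. So, except with probability $(J+1)e^{-\gamma^2n/2}$, every nonzero $z_i$ satisfies $\langle z_i,v\rangle<\gamma\|z_i\|_2$.

On this event the run on $f_v$ is the same as the run on $f_0$. Its output has distance at least $\sqrt{1-\gamma^2}>1-\epsilon$ from $v$. Making progress therefore requires $(J+1)e^{-\gamma^2n/2}\ge1/2$.

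(b). Apply Lemma \ref{lem:gen} to the polytope of Lemma \ref{lem:decomp}, with $v=u_\star$ and $\beta=\lceil3\sqrt s\rceil$. As in the proof of Theorem \ref{thm:hard}, any point within $(1-\epsilon)\sqrt s$ of $u_\star$ yields $u_\star$ by linear programming, and \cite{VV} applies.
\end{proof}

\section{Conclusion}\label{sec:concl}
Under the sharpness assumption, robust phase retrieval has an exact computational threshold. It lies at initial distance $2\lambda_s/L$ and at initial objective gap $2\lambda_s^2/L$. The inexact proximal linear algorithm works up to this threshold, and no polynomial-time algorithm goes beyond it unless $\mathrm{NP}=\mathrm{RP}$. A guarantee with a larger basin must therefore use more than sharpness, as spectral initialization does when it exploits random measurements.

The hard phase retrieval instances are worst-case. Their condition number grows polynomially with $n$, and they rely on a small number of outliers to impose nonnegativity. We have not determined the threshold for phase retrieval with bounded condition number or without outliers. For general sharp weakly convex functions, Theorem \ref{thm:gen} shows that bounding the Lipschitz constant by $12\mu$ does not move the threshold.

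\end{document}
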